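# Revealed Preference and the Self-Liquidation of Moral AI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ao and Wu (2026) study a Prisoner's Dilemma in which selfish individuals and conditional cooperators, whose types are private, may adopt an observable moral AI that forces cooperation. Their main theorem shows that, under type-homogeneous equilibrium play and continuous payoff-monotone selection, adoption converges to zero from every mixed population. It also identifies the limiting share of conditional cooperators. We give a shorter, self-contained proof of the full theorem. A single revealed-preference inequality shows that selfish individuals do not adopt moral AI and determines the direction of selection, before the adoption rate is known. The proof computes neither a posterior belief nor the fitness differential, yet it still classifies all type-homogeneous equilibria of a mixed population.

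## 1 Introduction

An AI that cannot defect gives its user a way to promise cooperation. Whether such an AI stays in use depends on how its users fare against those who keep their freedom of action. Ao and Wu (2026) study this question in a population of selfish individuals and conditional cooperators. In their baseline model, the constraint is perfectly observed and perfectly enforced. Their main theorem (their Proposition 2) identifies a cutoff share of conditional cooperators. A mixed population that starts above the cutoff declines toward it, one that starts at or below it stays put, and in either case adoption tends to zero.

Their proof passes through four static steps. The first shows that selfish individuals never adopt: it compares the adoption incentives of the two types, infers that all conditional cooperators would also adopt, and refutes this in two cases. The second rules out mixed continuation play through an identity for posterior beliefs. The third solves for the equilibria. The fourth computes the fitness differential in each family of equilibria. In the main family, this means expanding a quadratic in the adoption rate, substituting the equilibrium rate, and factoring.

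We show that the first and fourth steps follow from one observation. Suppose a conditional cooperator willingly keeps her discretion and cooperates only with users of moral AI. Adopting moral AI would give her more mutual cooperation, which she values for its own sake. Since she does not strictly prefer to adopt, adoption must pay strictly less in material terms. Her own plan, in turn, pays no more than always defecting. This ranking tells us what selfish individuals choose and which type is fitter. If nobody follows her plan, then nobody reacts to the choice of AI, and the ordinary dominance of defection answers both questions.

Dividing the argument in this way also reduces the second step to a comparison that needs no calculation. The only algebra left is one linear inequality for each family of equilibria. We do not obtain Ao and Wu's closed form for the fitness differential, but the theorem needs only its sign.

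We consider one robustness extension, which the main proof does not use. When AI choices are observed with any positive probability, the same observation determines which signs the fitness differential can take.

### Literature Review

The model and the main theorem are due to Ao and Wu (2026), who follow the indirect evolutionary approach of Güth and Yaari (1992). The only earlier proofs we know are the one described above and their proof for imperfect observability, specialized to perfect observation. The latter replaces the fitness calculation with an imitation argument. It still needs the comparison of adoption incentives across types, and it distinguishes two ranges of population shares and three patterns of adoption.

Several of our ingredients appear in their paper. The proof of their Lemma 1 notes that moral AI makes mutual cooperation more likely, and their extensions use the gain from switching to defection while keeping the same AI. We also retain their indifference condition and their standard convergence argument. Our contribution is to combine the first two facts with the conditional cooperator's own optimality, so that one ranking replaces their separate arguments.

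The general tools are familiar. Representing behavior strategies as lotteries over contingent plans goes back to Kuhn (1953), and revealed-preference comparisons are standard. The advantage of material-payoff maximizers when preferences are hidden is developed by Ok and Vega-Redondo (2001), Ely and Yilankaya (2001), and Dekel, Ely, and Yilankaya (2007). Abe, Kobayashi, and Suehiro (2014) study a related static game with private social preferences and endogenous timing, in which cooperating early plays a role similar to adopting moral AI. Our proofs invoke no result from these papers.

## 2 The Static Model

### 2.1 Preferences and AI technologies

We use the baseline model of Ao and Wu without change. Members of a continuum population are paired at random, and each either cooperates ($C$) or defects ($D$). The row player's material payoffs are

| | $C$ | $D$ |
|---|---|---|
| $C$ | $R$ | $S$ |
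| $D$ | $T$ | $P$ |

where $T>R>P>S$. Selfish individuals (type $\tau$) maximize material payoff. Conditional cooperators (type $\theta$) add $b$ to their material payoff when both players cooperate, where $R+b>T$. Types are private, while the share $x$ of type $\theta$ is commonly known.

The two players first choose an AI, simultaneously and at no cost. The moral AI, $M$, forces its user to play $C$. The unconstrained AI, $A$, allows either action. Each player then sees the other's AI, and actions are chosen simultaneously. All randomization is private and independent.

Write $y$ for the share of the population using $M$, and set

$$
x^*=\frac{P-S}{R+b-S},\qquad \kappa=\frac{P-S}{R+b-T+P-S}.
$$

Since $R+b>T>P>S$, we have $0<x^*<\kappa<1$.

### 2.2 Plans and equilibrium

Throughout, *equilibrium* means a Perfect Bayesian equilibrium that is type-homogeneous: individuals of the same type follow the same, possibly mixed, strategy. The *fitness differential* $\Delta$ of an equilibrium is the expected material payoff of type $\theta$ minus that of type $\tau$.

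A player may carry out all her randomizations in advance, so her strategy induces a lottery over five *plans*. One plan is $M$. The other four choose $A$ and are written $CC$, $CD$, $DC$, and $DD$. The first letter is the action against $M$, and the second is the action against $A$. A plan is *used* if it has positive probability.

Given discretion, type $\tau$ defects whatever she believes. Type $\theta$ cooperates against $M$, because $R+b>T$. Hence, in any equilibrium,

- type $\tau$ can use only $M$ and $DD$;
- type $\theta$ can use only $M$, $CC$, and $CD$.

Fix the strategies of the population. Let $f(s)$ be the expected material payoff of plan $s$, and let $m(s)$ be the probability that it results in mutual cooperation. In equilibrium, every plan used by type $\tau$ maximizes $f$, and every plan used by type $\theta$ maximizes

$$
u(s)=f(s)+b\,m(s). \tag{1}
$$

**Proposition 1.** *Let $0<x<1$. The equilibria are exactly the profiles in which type $\tau$ uses only $DD$ and one of the following holds.*

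*(a) **Defensive play.** Type $\theta$ uses no plan other than $M$ and $CD$, and*

$$
y=\max\left\{0,\ \frac{x-x^*}{1-x^*}\right\}.
$$

*(b) **Cooperative play.** Type $\theta$ uses no plan other than $M$ and $CC$, and*

$$
0\le y\le \frac{x-\kappa}{1-\kappa},
$$

*which requires $x\ge\kappa$.*

*In every equilibrium, $\Delta=0$ if $x\le x^*$ and $\Delta<0$ if $x>x^*$.*

*Proof:* Appendix A.1.

Type $\theta$ adopts $M$ with probability $y/x$. Proposition 1 therefore recovers Ao and Wu's Lemma 1, their Proposition 1, and the fitness comparison behind their Proposition 2 in a single argument.

## 3 Evolution of preferences

Now let $x$ change over time, with an equilibrium played at each date. No restriction is placed on which equilibrium is played. The class of dynamics is that of Ao and Wu.

**Definition 1.** Let $V$ be continuous on $[0,1]$ with $V(0)=V(1)=0$. The dynamic $\dot x=V(x)$ is *payoff monotone* if the following holds at each $x\in(0,1)$ and for each relation $\bowtie$ among $<,\le,\ge,>$: whenever $\Delta\bowtie0$ in all equilibria at $x$, we have $V(x)\bowtie0$.

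**Proposition 2 (the main theorem of Ao and Wu).** *Under any payoff-monotone dynamic, $\dot x<0$ if $x^*<x<1$, and $\dot x=0$ at every other state. Along every trajectory with $0<x(0)<1$,*

$$
\lim_{t\to\infty}x(t)=\min\{x(0),x^*\},\qquad \lim_{t\to\infty}y(t)=0.
$$

*Proof:* Appendix A.2.

A conditional cooperator who adopts moral AI obtains $R+b$ against her own type and $S$ against the selfish type. The cutoff $x^*$ is the share at which this gamble is worth exactly $P$, the payoff from universal defection. Above the cutoff, some conditional cooperators cooperate, and they give up material payoff to do so. Selection continues for as long as the gamble is worth more than $P$.

## 4 Robustness

Following Section 4.1 of Ao and Wu, suppose that each player sees her opponent's AI with probability $\rho$, independently across players. She does not learn whether her own AI was seen. Enforcement remains perfect.

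**Proposition 3.** *Let $0<x<1$ and $0<\rho\le1$. An equilibrium exists, and in every equilibrium type $\tau$ chooses $A$ and $\Delta\le0$. Moreover:*

*(i) If $\rho x>x^*$, then $\Delta<0$ in every equilibrium.*

*(ii) If $\rho x\le x^*$ and $x<\kappa$, then $y=0$ and $\Delta=0$ in every equilibrium.*

*(iii) If $\rho x\le x^*$ and $x\ge\kappa$, then some equilibrium has $\Delta=0$ and another has $\Delta<0$.*

*If $\rho>x^*/\kappa$, Proposition 2 holds with $x^*/\rho$ in place of $x^*$.*

*Proof:* Appendix A.3.

The last assertion is Ao and Wu's Proposition 3, and they also note that $\Delta\le0$ for every $\rho$. Their restriction $\rho>x^*/\kappa$ is exactly the condition under which region (iii) is empty. For smaller $\rho$, parts (i)–(iii) identify the states at which the sign of $\Delta$ depends on the equilibrium played. We do not classify all equilibria in that range.

## 5 Conclusion

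In the baseline model, the self-liquidation of moral AI can be read from the choices of conditional cooperators. One who passes up a commitment that would bring her more mutual cooperation reveals that the commitment is materially costly. Together with the dominance of defection, this explains both why selfish individuals avoid moral AI and why they gain ground whenever it is used. The adoption rate is needed only to locate the cutoff and to show that adoption vanishes there.

### Declaration of AI use

This paper, including its proofs, was written by Claude, an AI system developed by Anthropic.

## A Appendix

### A.1 Proof of Proposition 1

Fix an equilibrium.

**Case 1: $CD$ is used.** Plans $M$ and $CC$ both always cooperate. Users of $CD$ cooperate with the first and defect against the second, while all other opponents treat the two alike. Hence $u(M)>u(CC)$, and $CC$ is not used.

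Because type $\theta$ uses $CD$, we have $u(M)\le u(CD)$. But $m(M)>m(CD)$, since $CD$ achieves mutual cooperation only with users of $M$, whereas $M$ also achieves it with users of $CD$. By (1),

$$
f(M)<f(CD)=f(DD)-y(T-R), \tag{2}
$$

where the equality holds because $CD$ and $DD$ differ only against $M$. Thus type $\tau$ uses only $DD$. If $y>0$, both plans of type $\theta$ earn less than $DD$, so $\Delta<0$. If $y=0$, type $\theta$ uses only $CD$, so $\Delta=0$.

The opponents who cooperate with $M$ are now exactly those of type $\theta$, so

$$
u(M)=S+x(R+b-S),\qquad u(CD)=P+y(R+b-P). \tag{3}
$$

The condition $u(M)\le u(CD)$ reads $y\ge(x-x^*)/(1-x^*)$, and it holds with equality if $y>0$. This gives (a). In particular, $y>0$ exactly when $x>x^*$, so $\Delta$ has the stated sign.

**Case 2: $CD$ is not used.** Nobody's action depends on the opponent's AI, so strict dominance gives $f(M)=f(CC)<f(DD)$. Thus type $\tau$ uses only $DD$, and $\Delta<0$. Also $u(M)=u(CC)$, so $CC$ is optimal for type $\theta$, and

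$$
0\le u(CC)-u(CD)=(x-y)(R+b-T)-(1-x)(P-S). \tag{4}
$$

This is equivalent to $y\le(x-\kappa)/(1-\kappa)$, which gives (b). In particular $x\ge\kappa>x^*$, so $\Delta$ again has the stated sign.

**Converse.** In the listed profiles, the actions of type $\tau$, and the action of type $\theta$ against $M$, are optimal under any beliefs. In (a), every $A$-user defects against $A$, so doing so is optimal. By (3), type $\theta$ chooses her AI optimally and $u(M)\le u(CD)$. Since $y<x$, the plan $CD$ is used, so (2) holds and type $\tau$ prefers $A$. In (b), inequality (4) says that cooperating against $A$ is optimal for type $\theta$. Both AI choices are optimal because $u(M)=u(CC)$ and $f(M)<f(DD)$. $\square$

### A.2 Proof of Proposition 2

By Proposition 1 and Definition 1, $V<0$ on $(x^*,1)$ and $V=0$ elsewhere. Every trajectory is therefore nonincreasing, and it is constant once it lies in $[0,x^*]$. If $x^*<x(0)<1$, it converges to some $\ell\in[x^*,1)$. Then $\dot x(t)\to V(\ell)$, so boundedness forces $V(\ell)=0$, that is, $\ell=x^*$.

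For every $x(0)\in(0,1)$, the limit is thus $\min\{x(0),x^*\}<\kappa$. Eventually only defensive play is possible, and the formula in Proposition 1(a) gives $y(t)\to0$. $\square$

### A.3 Proof of Proposition 3

A plan that chooses $A$ now also specifies an action for when nothing is seen. Let $DD$ mean always defecting, and let $CD$ mean cooperating only on seeing $M$. As before, type $\tau$ can use only $M$ and $DD$, and type $\theta$ cooperates on seeing $M$.

**The ranking.** By dominance, any plan that chooses $A$ earns at most $f(DD)$, and strictly less if it cooperates with positive probability. We claim that $f(M)<f(DD)$ in any equilibrium with $y>0$.

If type $\theta$ uses only $M$, nobody reacts to the opponent's AI, and the claim follows from dominance. Otherwise, type $\theta$ uses some plan $s$ that chooses $A$. Switching from $s$ to $M$ never changes either player's action from $C$ to $D$, so $m(M)\ge m(s)$. Since $u(M)\le u(s)$, equation (1) gives

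$$
f(M)\le f(s)\le f(DD)-\rho y(T-R), \tag{5}
$$

which proves the claim. Hence type $\tau$ uses only $DD$. Moreover $\Delta\le0$, with equality exactly when cooperation has probability zero.

**Parts (i) and (iii).** If cooperation has probability zero, both types earn $P$. Deviating to $M$ would give type $\theta$ the utility $S+\rho x(R+b-S)$, and would give type $\tau$ less. Such an equilibrium therefore requires $\rho x\le x^*$, which proves (i).

When $\rho x\le x^*$, the same comparison shows that $CD$ for type $\theta$ and $DD$ for type $\tau$ form an equilibrium, with $\Delta=0$. Type $\theta$ finds $C$ optimal exactly when she expects cooperation with probability at least $\kappa$. So when $x\ge\kappa$, there is an equilibrium in which everyone chooses $A$, type $\theta$ always cooperates, and type $\tau$ always defects. It has $\Delta<0$. This proves (iii), as well as existence for $x\ge\kappa$.

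**Part (ii).** Let $x<\kappa$. Only type $\theta$ ever cooperates, and her share is at most $x$ both in the population and among $A$-users. When she chooses $A$, she must therefore follow $CD$. Her gain from adoption, $G(y)=u(M)-u(CD)$, is

$$
G(y)=S+[y+\rho(x-y)](R+b-S)-P-y[\rho(R+b)+(1-\rho)T-P].
$$

This is affine in $y$, with

$$
G(0)=(\rho x-x^*)(R+b-S),\qquad G(x)=x(1-\rho)(R+b-T)-(1-x)(P-S).
$$

Since $x<\kappa$, we have $G(x)<0$. Her AI choice is thus optimal exactly when $y<x$ and $G(y)\le0$, with equality if $y>0$. The unique solution is

$$
y=\frac{x\,\alpha}{\alpha-G(x)},\qquad\text{where }\alpha=\max\{0,G(0)\}. \tag{6}
$$

This profile is an equilibrium, because (5) with $s=CD$ shows that type $\tau$ does not gain from $M$. If $\rho x\le x^*$, then $y=0$ and nobody cooperates, which proves (ii).

**Dynamics.** If $x^*/\rho<\kappa$, parts (i) and (ii) cover every interior state. The right side of (6) is continuous in $x$ on $(0,\kappa)$ and vanishes for $x\le x^*/\rho$. The argument of Appendix A.2 now applies with this cutoff. $\square$
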